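\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\df}{\Delta F}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Zb}{\bar Z}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent\emph{#1}}

\begin{document}
\title{Jensen Inequalities of Every Order for Free Energies and Other Nonlinear Averages along Reversible Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear average, such as a free energy difference $\df$, is biased when estimated from a finite simulation. Zuckerman and Woolf showed that, for independent data, the bias decreases with the sample size. We study the bias of the average along a stationary, reversible Markov trajectory of length $t$, and prove that
(i) for the free energy and the root-mean-square, it is a positive mixture of decaying exponentials in $t$, so that its derivatives of \emph{every} order alternate in sign;
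(ii) a general nonlinear average has this property for all reversible dynamics \emph{if and only if} the convex function applied to the sample mean has an operator monotone derivative;
(iii) for independent samples held for exponential times, the property holds for every convex function, a statement which contains the Zuckerman--Woolf inequality; and
(iv) Aitken and Shanks extrapolations of the block averages are rigorous bounds on $\df$.
\end{abstract}

\section{Introduction}

Free energy differences govern binding, solvation and phase equilibria, and they are commonly computed as the logarithm of an average. A finite simulation therefore gives the wrong answer on average, even when it samples the correct ensemble \cite{Wood}. Jarzynski observed that the expected estimate $\df_n$ from $n$ independent work values lies above $\df$ \cite{Jarzynski}. Zuckerman and Woolf proved the ``generalized Jensen's inequalities''
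\begin{equation}\label{zwfree}
\df\le\df_{n+1}\le\df_n ,
\end{equation}
together with their analogs for every nonlinear average built from a monotone convex function \cite{ZW}.

These inequalities also follow from an earlier theorem of Marshall and Proschan on exchangeable variables \cite{MP}. They were rediscovered in variational inference \cite{Burda}, and have been developed for unequal weights \cite{MF} and strongly convex losses \cite{BP}. Second-order information is available too. Lamkin and Tkocz proved three-term inequalities in $n$ for moments of sample means \cite{LT}. Their remaining conjecture was settled by Gon\c{c}alves, Madrid and Ramos \cite{GMR}, whose theorem implies that $\df_n$ is convex in $n$.

Two limitations are common to these sample-size comparisons. First, the data must be independent or exchangeable, whereas an equilibrium simulation produces a correlated trajectory. Second, they constrain only the first two differences of the error curve, although extrapolation to infinite data \cite{ZWextrap,YZ} depends on its whole shape.

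This report addresses both limitations. It includes
(i) a proof that the expected free energy estimate $\df(t)$ from a reversible trajectory of length $t$ satisfies
\begin{equation}\label{allorders}
(-1)^k\frac{\dd^k}{\dd t^k}\,[\df(t)-\df]\ge0,\qquad t>0,\quad k=0,1,2,\dots,
\end{equation}
with no assumption on the mixing rate or on the variance of the Boltzmann factor;
(ii) an exact characterization of the nonlinear averages that share this property;
(iii) the same inequalities for \emph{all} convex functions when the samples are independent and carry exponential weights; and
(iv) extrapolated bounds that are tighter than the block averages from which they are formed.

Several earlier ideas are relevant. For reversible dynamics, autocorrelation functions and equilibrium survival probabilities are classical mixtures of exponentials \cite{Keilson}. They correspond to very narrow and very broad work distributions, respectively. The nearest matrix result is Stahl's theorem that $t\mapsto\mathrm{Tr}\,e^{V-tA}$ is such a mixture for Hermitian $V$ and $A\ge0$ \cite{Stahl}; see also \cite{Heinavaara}. A trace describes closed trajectories. An ordinary run gives a matrix element instead, for which the corresponding statement is false, as Theorem 3 shows. Positivity is restored by the integration that produces the logarithm, which we carry out by the method of spectral averaging \cite{BS}. For independent samples we use a subordination function from free probability \cite{BB}. Related complete monotonicity results for L\'evy processes whose jumps are mixtures of exponentials are due to Kwa\'snicki \cite{Kwasnicki}.

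Section \ref{sec:formal} fixes the setting. Section \ref{sec:rev} treats general reversible dynamics, and Sec.\ \ref{sec:ind} treats independent samples. Section \ref{sec:conv} proves that the class of averages in Sec.\ \ref{sec:rev} cannot be enlarged. Section \ref{sec:bounds} gives the discrete and extrapolated forms of the bounds, and Sec.\ \ref{sec:sum} discusses their scope.

\section{Free-Energy Estimates from Finite Runs}
\label{sec:formal}

The free energy difference is
\begin{equation}
\df=-k_BT\log\av{e^{-W/k_BT}},
\end{equation}
where $W$ is the switching work. For instantaneous switching, $W$ is a function of the configuration. This is one instance of the nonlinear average $g^{-1}(\av{g(X)})$, with $g$ continuous, convex and strictly monotone. Put $Z=g(X)$ and $\mu=\av Z$. Let $\phi=g^{-1}$ if $g$ decreases and $\phi=-g^{-1}$ if $g$ increases, so that $\phi$ is convex. For independent copies $Z_1,Z_2,\dots$ of $Z$, the theorem of \cite{ZW} reads
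\begin{equation}\label{zw}
b_{n}\le b_{n-1},\qquad b_n\equiv\E\,\phi\Big(\frac{Z_1+\dots+Z_n}{n}\Big)-\phi(\mu).
\end{equation}
From now on $\phi$ is any continuous convex function on an interval $J$ with nonempty interior $J^\circ$.

By a \emph{reversible dynamics} we mean a stationary, jointly measurable Markov process $\xi_t$ on a standard Borel space, with equilibrium distribution $\pi$, whose transition operators $P_t=e^{-tA}$ form a strongly continuous, self-adjoint semigroup on $L^2(\pi)$. Thus
\begin{equation}
A\ge0,\qquad A1=0 .
\end{equation}
Overdamped Langevin dynamics and jump processes obeying detailed balance are examples. Ergodicity is not required. We write $\av f=\int f\,\dd\pi$, $(f,h)=\av{fh}$ and $\Pi f=\av f\,1$. A function also denotes the operator of multiplication by it.

An \emph{observable} is a measurable function $Z$ of the state, with values in $J$, such that $Z$ and $\phi(Z)$ are integrable. Its running average and finite-sampling error are
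\begin{equation}\label{bdef}
\Zb_t=\frac1t\int_0^tZ(\xi_s)\,\dd s,\qquad b(t)=\E\,\phi(\Zb_t)-\phi(\mu),
\end{equation}
with $\Zb_0=Z(\xi_0)$. For $Z=e^{-W/k_BT}$ and $\phi(z)=-k_BT\log z$, we write $b(t)=\df(t)-\df$. A collection of $n$ independent runs is again a reversible dynamics. With the mean over the runs as observable, it has $b(0)=b_n$.

Adding an affine function to $\phi$ does not change $b$. Jensen's inequality gives
\begin{equation}\label{dominate}
\phi(\Zb_t)\le\frac1t\int_0^t\phi(Z(\xi_s))\,\dd s
\end{equation}
and $0\le b(t)\le b(0)$. By (\ref{dominate}) and a supporting line, the variables $\phi(\Zb_t)$ are uniformly integrable. As $t\to0$ we have $\Zb_t\to\Zb_0$ in $L^1$, by strong continuity for bounded $Z$ and by approximation in general. Hence $b$ is continuous at $0$. In the same way, the ergodic theorem gives $b(\infty)=0$ for ergodic dynamics.

For $0\le R\le\infty$, let $\M_R$ be the set of finite functions of $t>0$ of the form
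\begin{equation}\label{mixture}
b(t)=\int_{[0,\infty)}e^{-ut}\,\nu(\dd u),
\end{equation}
where $\nu$ is a positive measure that vanishes on $u>R$. By Bernstein's theorem, $\M_\infty$ consists of the \emph{completely monotone} functions, those with $(-1)^kb^{(k)}\ge0$ for all $k\ge0$. We will use the continuity theorem for Laplace transforms: if the transforms of positive measures on a fixed half-line $[a,\infty)$ converge to a finite limit for every $t>0$, then the measures converge vaguely to a positive measure with that transform \cite[Ch.~XIII]{Feller}. In particular, $\M_R$ is closed under finite pointwise limits.

\section{Inequalities of Every Order: Reversible Dynamics}
\label{sec:rev}

The free energy inequalities (\ref{allorders}) are a special case of a statement about a class of nonlinear averages. The class is described by L\"owner's theorem \cite{Loewner}, according to which the following conditions on a real function $f$ on an open interval $I$ are equivalent.
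\begin{enumerate}
\item[(L1)] $f$ is \emph{operator monotone}: $f(S)\le f(S')$ whenever $S\le S'$ are Hermitian matrices with spectra in $I$.
\item[(L2)] $f$ is $C^1$, and for all $x_1<\dots<x_d$ in $I$ the matrix with entries $\int_0^1f'(rx_j+(1-r)x_l)\,\dd r$ is positive semidefinite.
\item[(L3)] $f'(z)=\gamma+\int(w-z)^{-2}\rho(\dd w)$ on $I$, for some $\gamma\ge0$ and a positive measure $\rho$ on $\mathbb R\setminus I$.
\end{enumerate}
We say that $\phi$ is of \emph{class} $\mathcal L$ if it is differentiable on $J^\circ$ and $f=\phi'$ satisfies these conditions there.

The free energy is included: take $\rho$ to be a point mass at $0$. The power mean $\av{X^q}^{1/q}$ has $\phi=\pm z^{1/q}$. One of $\pm z^r$ is operator monotone on $(0,\infty)$ exactly when $|r|\le1$, so the power mean is included exactly when $q\ge1/2$. This covers the root-mean-square and all the other root-mean-powers considered in \cite{ZW}.

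\head{Theorem 1:}
If $\phi$ is of class $\mathcal L$, then $b\in\M_{\|A\|}$ for every reversible dynamics and every observable. Here $\|A\|=\infty$ if $A$ is unbounded.

\head{Proof:}
We treat the logarithm on a finite state space, then the whole class $\mathcal L$, and then general dynamics and observables.

\head{Step 1. The logarithm.}
Let the state space be finite, with $\pi>0$. Let $\phi(z)=-\log|w-z|$ with $w\notin[\min Z,\max Z]$, and put
\[
Y=|w-Z|>0,\qquad H_s=A+sY .
\]
Frullani's integral $\log(y'/y)=\int_0^\infty(e^{-sty}-e^{-sty'})\,\dd s/s$ and the Feynman--Kac formula give
\begin{equation}
b(t)=\int_0^\infty\big[(1,e^{-tH_s}1)-e^{-ts\av Y}\big]\frac{\dd s}{s}.
\end{equation}
Since $0\le(1,H_se^{-tH_s}1)\le s\av Ye^{-ts\min Y}$, we may differentiate under the integral:
\begin{equation}\label{bprime}
-b'(t)=\int_0^\infty(1,H_se^{-tH_s}1)\,\frac{\dd s}{s}-\frac1t .
\end{equation}

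By Rellich's theorem \cite[Sec.~II.6]{Kato}, $H_s$ has eigenvalues $u_j(s)$ and a real orthonormal eigenbasis $\psi_j(s)$ that are analytic in $s\in\mathbb R$. Differentiating $H_s\psi_j=u_j\psi_j$ gives
\begin{equation}\label{hellmann}
(\psi_l,Y\psi_j)=u_j'\,\delta_{jl}+(u_j-u_l)(\psi_l,\psi_j').
\end{equation}
Thus $u_j'\ge\min Y$, and $u_j$ has an increasing inverse $s_j(u)$ defined on all of $\mathbb R$. Let $\eta_j(u)$ be the vector $\psi_j/\sqrt{u_j'}$ evaluated at $s=s_j(u)$. Then
\begin{equation}\label{pencil}
(u-A)\eta_j=s_jY\eta_j,\qquad(\eta_l,Y\eta_j)=\delta_{jl}.
\end{equation}
The second relation follows from the first and the symmetry of $A$ when $s_j\ne s_l$, and from (\ref{hellmann}) when $s_j=s_l$. So the vectors $Y^{1/2}\eta_j$ form an orthonormal eigenbasis, with eigenvalues $s_j$, of
\[
M_u=Y^{-1/2}(u-A)Y^{-1/2}.
\]

Expand (\ref{bprime}) in the $\psi_j$ and change variables from $s$ to $u=u_j(s)$ in the $j$th term. All terms are nonnegative, and $u_j(s)>0$ for $s>0$. Using $1/t=\int_0^\infty e^{-ut}\dd u$, we obtain
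\begin{equation}\label{kdef}
-b'(t)=\int_0^\infty ue^{-ut}\,k(u)\,\dd u,\qquad
k(u)=\sum_{j:\,s_j>0}\frac{\av{\eta_j}^2}{s_j}-\frac1u .
\end{equation}

The sign of $k$ comes from a sum rule. Pairing the first relation in (\ref{pencil}) with $1$ gives $u\av{\eta_j}=s_j(y,Y^{1/2}\eta_j)$, where $y=Y^{1/2}1$. The sum in (\ref{kdef}) is therefore $u^{-2}(y,M_u^+y)$, where $M_u=M_u^+-M_u^-$ is the decomposition into positive and negative parts. On the other hand,
\[
(y,M_uy)=(1,(u-A)1)=u .
\]
Consequently
\begin{equation}\label{density}
k(u)=u^{-2}\,(y,M_u^-y)\ge0 ,
\end{equation}
and $k(u)=0$ for $u>\|A\|$. Integrating (\ref{kdef}) yields
\begin{equation}\label{logrep}
b(t)=b(\infty)+\int_0^{\|A\|}e^{-ut}\,k(u)\,\dd u ,
\end{equation}
with $b(\infty)\ge0$. Hence $b\in\M_{\|A\|}$.

\head{Step 2. The class $\mathcal L$.}
Keep the state space finite, and let $Z$ take values in $J^\circ$. Integrating (L3) twice gives
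\[
\phi(z)-\phi(\mu)-\phi'(\mu)(z-\mu)=\frac\gamma2(z-\mu)^2
+\int\Big[-\log\frac{w-z}{w-\mu}-\frac{z-\mu}{w-\mu}\Big]\rho(\dd w).
\]
The integrand is nonnegative, so we may put $z=\Zb_t$ and take expectations under the integral. By Step 1 the integral contributes a function in $\M_{\|A\|}$. So does the quadratic term, because
\[
\tfrac12\,\E(\Zb_t-\mu)^2=\int_0^1(1-r)\,(Z-\mu,\,e^{-rtA}(Z-\mu))\,\dd r .
\]

\head{Step 3. General dynamics.}
Let $Z$ take values in a compact subinterval of $J^\circ$. The moments of the running average are
\[
\E\,\Zb_t^{\,p}=\frac{p!}{t^p}\int_{0<t_1<\dots<t_p<t}
(1,ZP_{t_2-t_1}Z\cdots P_{t_p-t_{p-1}}Z1)\,\dd t_1\cdots\dd t_p .
\]
If the semigroups and the multiplication operators converge strongly, with all observables in the same compact interval, these moments converge. By the Weierstrass theorem, so does $b(t)$.

Let $E_m$ be the conditional expectations on an increasing sequence of finite partitions that generates the $\sigma$-field. For $h>0$, $E_mP_hE_m$ is a reversible transition matrix on the cells of positive measure. Step 2 applies to the finite chain with generator $(1-E_mP_hE_m)/h$, restricted to the range of $E_m$, and with observable $E_mZ$. This generator is a compression of $A_h=(1-P_h)/h$, so its norm is at most $\|A_h\|\le\|A\|$. Let $m\to\infty$, using martingale convergence. Then let $h\to0$, using $e^{-tA_h}\to e^{-tA}$ strongly. Since $\M_{\|A\|}$ is closed under limits, it contains $b$.

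\head{Step 4. General observables.}
Subtract a supporting line so that $\phi\ge0$ and $\phi(z_*)=0$ for some $z_*\in J^\circ$. Clip $Z$ to compact intervals that contain $z_*$ and increase to $J^\circ$. The clipped observables $Z^{(m)}$ converge pointwise to $Z$ and satisfy
\[
|Z^{(m)}-z_*|\le|Z-z_*|,\qquad0\le\phi(Z^{(m)})\le\phi(Z).
\]
Their means converge to $\mu$, and their running averages converge almost surely to $\Zb_t$. By (\ref{dominate}) and dominated convergence, their errors converge to $b(t)$. This completes the proof. \hfill$\square$

\medskip
Because $b$ is continuous at $0$, the measure $\nu$ in (\ref{mixture}) has total mass $b(0)$. For the free energy this mass is the mean dissipated work, $\av W-\df$. If the dynamics is ergodic and $W$ is not constant, then $\nu$ is nonzero and has no atom at $0$, so every inequality in (\ref{allorders}) is strict.

\section{Inequalities of Every Order: Independent Samples}
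\label{sec:ind}

Independent sampling corresponds to $A=1-\Pi$. At the rings of a unit-rate Poisson clock, the state is replaced by a fresh draw from $\pi$. For this dynamics convexity alone is enough, just as it is for (\ref{zw}).

\head{Theorem 2:}
If $A=1-\Pi$, then $b\in\M_1$ for every continuous convex $\phi$ and every observable.

\head{Proof:}
It suffices to treat observables with finitely many values. Those with values in a compact subinterval of $J$ then follow by uniform approximation, and the rest by Step 4 above. Constant observables are trivial. We may therefore identify the states with values $z_0<\dots<z_d$, $d\ge1$, each of positive probability. Let $\sigma^2$ be their variance, and put
\[
G(\omega)=\av{(\omega-Z)^{-1}} .
\]

First let $\phi(z)=-\log(w-z)$ with $w>z_d$, so that $Y=w-Z$. Fix $0<u<1$ and write $\lambda=1-u$. The matrix $u-A=\Pi-\lambda$ has exactly one positive eigenvalue. By Sylvester's law of inertia, exactly one number $s=s_j$ in (\ref{pencil}) is positive. Its eigenvector satisfies $(\lambda+sY)\eta=\av\eta$. Hence $\av\eta\ne0$ and $\av{(\lambda+sY)^{-1}}=1$, and (\ref{kdef}) gives
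\[
k(u)+\frac1u=\frac{\av\eta^2}{s\,(\eta,Y\eta)}=\frac1{1-\lambda\av{(\lambda+sY)^{-2}}}.
\]
Put $\omega=w+\lambda/s>z_d$. Then $\lambda+sY=s(\omega-Z)$ and $G(\omega)=s$. In terms of $\Phi(\omega)=\omega-\lambda/G(\omega)$, these relations become
\begin{equation}\label{subord}
\Phi(\omega)=w,\qquad k(u)=\frac1{\Phi'(\omega)}-\frac1u .
\end{equation}

We now invert $\Phi$. Up to scaling, its inverse is the subordination function of \cite{BB}; the facts needed here have a short direct proof. The zeros of $G$ interlace its poles, $z_0<x_1<z_1<\dots<x_d<z_d$. Partial fractions and expansion at infinity give
\begin{equation}\label{Phi}
\Phi(\omega)=u\omega+\lambda\mu+\lambda\sum_{j=1}^d\frac{a_j}{\omega-x_j},\qquad
a_j=-\frac1{G'(x_j)}>0,\qquad\sum_ja_j=\sigma^2 .
\end{equation}
For complex $w$, the equation $\Phi(\omega)=w$ has $d+1$ roots, which depend continuously on $w$. None is real when $\operatorname{Im}w>0$, so the number in the upper half-plane is then constant. As $w\to\ii\infty$, the roots are
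\[
\frac{w-\lambda\mu}u-\frac{\lambda\sigma^2}w+O(w^{-2})
\qquad\text{and}\qquad x_j+\frac{\lambda a_j}w+O(w^{-2}),
\]
and only the first lies in the upper half-plane. That root therefore defines an analytic map $\omega(w)$ of the upper half-plane into itself. In view of its expansion at infinity, its Nevanlinna representation is
\begin{equation}\label{nev}
\omega(w)=\frac{w-\lambda\mu}u+\int\frac{m_u(\dd x)}{x-w},
\end{equation}
where $m_u$ is a positive measure of mass $\lambda\sigma^2$.

Next let $w>z_d$ be real. We have $\Phi(z_j)=z_j<w$, while $\Phi\to+\infty$ just to the right of each $x_j$ and at $+\infty$. There is thus one simple root in each interval $(x_j,z_j)$ and one in $(z_d,\infty)$, which accounts for all the roots. Similarly, all roots are real for $w<z_0$. By continuity of the roots and Stieltjes inversion, $m_u$ is supported in $[z_0,z_d]$. The root in $(z_d,\infty)$ is analytic in $w>z_d$ and agrees with (\ref{nev}) for large $w$, hence for all $w>z_d$. Now (\ref{subord}) gives
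\[
k(u)=\omega'(w)-\frac1u=\int\frac{m_u(\dd x)}{(w-x)^2}=\int\phi''\,\dd m_u .
\]
The dynamics is ergodic, so (\ref{logrep}) becomes
\begin{equation}\label{indrep}
b(t)=\int_0^1e^{-ut}\int\phi''(x)\,m_u(\dd x)\,\dd u .
\end{equation}

The measures $m_u$ do not depend on $w$. They are weakly continuous in $u$, since by (\ref{Phi}) and (\ref{nev}) their moments are continuous. Both sides of (\ref{indrep}) are thus continuous linear functionals of $\phi\in C^2[z_0,z_d]$ that vanish on constants. Expanding $-\log(w-z)$ in powers of $1/w$ shows that they agree on all polynomials. So $b\in\M_1$ whenever $\phi$ is a polynomial that is convex on $[z_0,z_d]$. Every continuous convex function on that interval is a uniform limit of such polynomials, for instance its Bernstein polynomials. This completes the proof. \hfill$\square$

\medskip
To recover (\ref{zw}), use the deletion construction of \cite{ZW}. Condition on $Z_1,\dots,Z_n$, and let $\pi$ be uniform on the $n$ means obtained by deleting one value. Its mean is the full sample mean, so $b(0)$, averaged over the data, equals $b_{n-1}-b_n$. The inequality (\ref{zw}) thus says that the averaged measure $\nu$ has nonnegative total mass. Theorem 2 says that it is nonnegative on every set of decay rates.

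\section{Sharpness: Necessity of Operator Monotonicity}
\label{sec:conv}

Theorem 2 might suggest that the restriction in Theorem 1 is an artifact of the proof. In fact, arbitrarily weak correlations already force it.

\head{Theorem 3:}
Suppose that $b$ is completely monotone for every irreducible reversible dynamics on a finite set and every observable. Then $\phi$ is of class $\mathcal L$.

\head{Proof:}
We perturb independent sampling and examine $\nu$ near the upper end of its support. The matrix in (L2) appears there.

\head{Step 1. Smoothing.}
Let $\phi_\delta$ be the convolution of $\phi$ with an even, smooth probability density supported in $[-\delta,\delta]$. On the correspondingly smaller open interval, $\phi_\delta$ satisfies the hypothesis, because observables may be translated. As $\delta\to0$, the derivative $\phi_\delta'$ converges at every point of $J^\circ$ to the mean of the one-sided derivatives of $\phi$. Condition (L1) passes to pointwise limits, and by L\"owner's theorem it forces continuity. It therefore suffices to prove (L2) for $f=\phi'$ when $\phi$ is smooth and $J$ is open.

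\head{Step 2. A family of chains.}
Fix $x_1<\dots<x_d$ in $J$ and real numbers $c_1,\dots,c_d$. Choose points $z_0<x_1<z_1<\dots<x_d<z_d$ in $J$, and define $\pi_j$ by
\[
\frac{\prod_{j=1}^d(x-x_j)}{\prod_{j=0}^d(x-z_j)}=\sum_{j=0}^d\frac{\pi_j}{x-z_j}.
\]
The $\pi_j$ are positive by interlacing, and they sum to one. Let $Z=z_j$ in state $j$, and translate the $z$ axis so that $\mu=0$. Write $\zeta=Z1$ and $Z_\perp=(1-\Pi)Z(1-\Pi)$.

The functions $f_j=(Z-x_j)^{-1}$ satisfy $\av{f_j}=0$ and $Zf_j=1+x_jf_j$. Hence $Z_\perp f_j=x_jf_j$ and $(f_j,\zeta)=1$. With $v=\sum_jc_jf_j$, it follows that
\begin{equation}\label{vzeta}
(v,e^{\ii\theta Z_\perp}\zeta)=\sum_jc_je^{\ii\theta x_j}.
\end{equation}
Here and below the pairing is extended bilinearly to complex vectors. Define $Bf=(v,f)v$, so that $B\ge0$ and $B1=0$, and put
\[
A_L=L(1-\Pi)+B .
\]
For large $L$ this generates an irreducible reversible chain, with rate $\pi_l\,[L-v(j)v(l)]>0$ from $j$ to $l\ne j$. Denote its error by $b^L$, and the associated measure in (\ref{mixture}) by $\nu_L$.

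\head{Step 3. Continuation to negative times.}
Alter $\phi$ outside a neighborhood of $[z_0,z_d]$ so that it is smooth with compact support. This does not affect $b^L$. Write $\phi''(z)=\int e^{\ii\theta z}\chi(\theta)\,\dd\theta$, where $\chi$ is a Schwartz function.

The Feynman--Kac formula gives $\E\,e^{\ii\theta\Zb_t}=(1,e^N1)$, where $N=\ii\theta Z-tA_L$ is symmetric for the pairing and $N1=\ii\theta\zeta$. Taylor's formula $e^N=1+N+\int_0^1(1-r)Ne^{rN}N\,\dd r$ and Fourier inversion then yield
\begin{equation}\label{entire}
b^L(t)=\int\dd\theta\,\chi(\theta)\int_0^1\dd r\,(1-r)\,\big(\zeta,e^{r(\ii\theta Z-tA_L)}\zeta\big).
\end{equation}
We use the elementary bound that $\log\|e^N\|$ is at most the largest eigenvalue of $(N+N^*)/2$. It shows that (\ref{entire}) is entire in $t$, and that $b^L(-\tau)=O(e^{\tau(L+\|B\|)})$ as $\tau\to\infty$.

Expand $b^L$ about $t=1$, where its derivatives are given by (\ref{mixture}). Tonelli's theorem then shows that (\ref{mixture}) holds for all real $t$. By the growth bound, $\nu_L$ is supported in $[0,L+\|B\|]$.

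\head{Step 4. The limit $L\to\infty$.}
Fix $\tau>0$. Set $t=-\tau$ and $r=1-p/L$ in (\ref{entire}) to obtain
\begin{equation}\label{edge}
L^2\!\int e^{-\tau(L-u)}\nu_L(\dd u)
=\int\dd\theta\,\chi(\theta)\int_0^L\dd p\;pe^{-\tau p}\,\big(\zeta,\psi(1-p/L)\big),
\end{equation}
where $\psi(r)=e^{r(\ii\theta Z+\tau B-\tau L\Pi)}\zeta$. For $0\le r\le1$ we have $\|\psi(r)\|\le e^{\tau\|B\|}\|\zeta\|$, uniformly in $L$ and $\theta$. The components $\alpha=\av\psi$ and $\psi_\perp=(1-\Pi)\psi$ obey
\[
\alpha'=-\tau L\alpha+\ii\theta(\zeta,\psi),\qquad
\psi_\perp'=(\ii\theta Z_\perp+\tau B)\psi_\perp+\ii\theta\alpha\zeta ,
\]
with $\alpha(0)=0$ and $\psi_\perp(0)=\zeta$. For fixed $\theta$, the first equation gives $\alpha=O(1/L)$. The second then gives $\psi(r)\to e^{r(\ii\theta Z_\perp+\tau B)}\zeta$, uniformly in $r$. By dominated convergence, (\ref{edge}) tends to $K(\tau)/\tau^2$, where
\[
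K(\tau)=\int\chi(\theta)\,\big(\zeta,e^{\ii\theta Z_\perp+\tau B}\zeta\big)\,\dd\theta .
\]
The continuity theorem, applied in the variable $y=L-u$, provides a positive measure $\Lambda$ on $[-\|B\|,\infty)$ such that
\begin{equation}\label{Lambda}
K(\tau)/\tau^2=\int e^{-\tau y}\,\Lambda(\dd y),\qquad\tau>0 .
\end{equation}

\head{Step 5. Identification of the limit.}
The function $K$ is entire, and $|K(\tau)|$ is at most a constant times $e^{\|B\|\max(\operatorname{Re}\tau,0)}$. The entire function
\[
[K(\tau)-K(0)-K'(0)\tau]/\tau^2
\]
obeys a bound of the same form and is square integrable on the imaginary axis. By the Paley--Wiener theorem, it is the Laplace transform of an $L^2$ function supported in $[-\|B\|,0]$. Comparing with (\ref{Lambda}) and using uniqueness of Laplace transforms, we find
\[
\Lambda(\dd y)=[K(0)\,y+K'(0)]\,\dd y\qquad\text{on }y>0 .
\]
Positivity near $y=0$ requires $K'(0)\ge0$. Duhamel's formula and (\ref{vzeta}) give
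\begin{align*}
K'(0)&=\int\dd\theta\,\chi(\theta)\int_0^1\dd r\,
(v,e^{\ii r\theta Z_\perp}\zeta)\,(v,e^{\ii(1-r)\theta Z_\perp}\zeta)\\
&=\sum_{j,l}c_jc_l\int_0^1\phi''(rx_j+(1-r)x_l)\,\dd r .
\end{align*}
Since the $x_j$ and $c_j$ were arbitrary, (L2) holds. This completes the proof. \hfill$\square$

\medskip
Theorems 1 and 3 together give the characterization announced in the abstract. For example, the harmonic mean ($\phi=1/z$) and the geometric mean ($\phi=e^z$) obey the inequalities of every order for independent samples, but not for all reversible dynamics. By (L3), the functions that always obey them are precisely the positive superpositions of shifted or reflected logarithms and a square, up to affine terms. In this sense the free energy generates the whole class.

\section{Block Averages and Extrapolations as Rigorous Bounds}
\label{sec:bounds}

\subsection{Dependence on the number of data values}

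Cut a reversible run into consecutive segments of length $h$, and take the free energy estimate from each segment as one work value. These values are correlated. Their block average $\df_n$, formed with equal weights exactly as in \cite{ZW}, equals $\df(nh)$. Theorem 1 therefore gives
\begin{equation}
\sum_{j=0}^k(-1)^j\binom kj\df_{n+j}=\int e^{-nhu}(1-e^{-hu})^k\,\nu(\dd u)\ge0,\qquad n,k\ge1 .
\end{equation}
The case $k=1$ is the monotonicity in (\ref{zwfree}).

There is also a form for discrete-time samplers. Let $\xi_1,\xi_2,\dots$ be a stationary Markov chain whose transition operator $P$ is self-adjoint and positive semidefinite. Examples are independent sampling and any reversible chain observed at every second step. Let $(D_1,\dots,D_n)$ be uniform on the simplex and independent of the chain. These are the weights of Rubin's Bayesian bootstrap \cite{Rubin}. Put
\[
\tilde b_n=\E\,\phi\Big(\sum_{j=1}^nD_jZ(\xi_j)\Big)-\phi(\mu).
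\]

\head{Corollary:}
Suppose that $\phi$ is of class $\mathcal L$, or that the samples are independent and $\phi$ is any continuous convex function. Then there is a finite positive measure $\nu$ such that
\[
\tilde b_n=\int_{[0,1]}(1-u)^{n-1}\,\nu(\dd u),\qquad n\ge1 .
\]
In particular, the differences of $\tilde b_n$ of every order alternate in sign.

\head{Proof:}
Advance the chain at the rings of a unit-rate Poisson clock. This is a reversible dynamics with $A=1-P$ and $\|A\|\le1$. Given $n-1$ rings in $[0,t]$, the $n$ residence times divided by $t$ are uniform on the simplex. Thus
\[
e^tb(t)=\sum_{n\ge1}\tilde b_n\frac{t^{n-1}}{(n-1)!}.
\]
Apply Theorem 1 or 2 and compare Taylor coefficients. \hfill$\square$

\medskip
Nonequilibrium work values, generated by independent switches from the configurations $\xi_j$, are covered as well. The pairs $(\xi_j,W_j)$ form a chain with operator $C^*PC\ge0$, where $C$ is conditional expectation given the configuration.

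The random weights cannot be omitted from the statement for general convex $\phi$. For independent, equally likely values $Z=\pm1$ and $\phi(z)=|z|$, equal weights give $b_2=b_3=1/2$ and $b_4=3/8$. The second difference is already negative. Adding $-2z$ to $\phi$ makes it strictly monotone without changing these numbers.

\subsection{Extrapolation}

Let $F_j=\df(t+jh)$, and let $c_0,\dots,c_m$ be real numbers of either sign with sum one. Theorem 1 gives
\begin{equation}
\sum_{j,l=0}^mc_jc_lF_{j+l}-\df=\int e^{-ut}\Big(\sum_{j=0}^mc_je^{-ujh}\Big)^2\nu(\dd u)\ge0 .
\end{equation}
Minimizing over the $c_j$ produces the Shanks extrapolation \cite{Shanks}, which is therefore an upper bound on $\df$. For $m=1$ the minimum is Aitken's formula:
\begin{equation}
\df\le F_2-\frac{(F_1-F_2)^2}{F_0-2F_1+F_2}.
\end{equation}
Unless $\df(t)$ is constant, both the numerator and the denominator are positive. The bound is then strictly below $F_2$, the best block average used to form it.\section{Summary and Discussion}
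\label{sec:sum}

The generalized Jensen's inequalities of \cite{ZW} say that additional independent data reduce the expected error. For the free energy and the root-mean-powers, we have shown that the error curve of any stationary reversible trajectory is a superposition of pure exponential decays. On a finite state space, the distribution of decay rates for the free energy is given explicitly by (\ref{density}). The nonlinear averages with this property are exactly those of class $\mathcal L$, and for independent samples with exponential weights the property extends to every convex function.

The hypotheses should be kept in mind. Reversibility cannot be dropped: under uniform rotation on a circle, the error vanishes after each full period and is in general positive in between. The run must start in equilibrium. For discrete-time chains, our results concern the randomly weighted estimate; no higher-order claim is made for equal weights on the individual steps.

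Finally, like (\ref{zwfree}), all the bounds here concern expected values. Extrapolation amplifies the statistical noise in measured block averages, and the best order to use for a given amount of data remains to be determined.

\end{document}
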